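\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\QED}{\null\nobreak\hfill\ensuremath{\blacksquare}}
\newcommand{\Al}{\textbf{(A3$^*$)}}

\title{Terminal Costs below the Cost-to-Go: Sharp Limits of the Complementary Approach to Receding Horizon Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Yan proposed to certify stability of Model Predictive Control (MPC) by requiring the one-step value function (OSVF) of a rotated stage cost to be a control Lyapunov function. This admits terminal costs below the optimal cost-to-go. This paper determines how far below they can be, for positive definite quadratic stage costs. It treats both the original condition and its aligned form, in which the one-step optimal input itself decreases the OSVF. First, consider a system that is continuously differentiable near the origin, with a controllable linearisation whose state matrix is invertible. Every terminal cost satisfying the aligned condition is shown to dominate one quadratic form to second order at the origin, and this bound is sharp. The weight of that form maximises the determinant of the Riccati residual. Secondly, consider unconstrained stabilisable linear systems of order $n$. There is always a non-negative terminal cost of at most $(n-1)/n$ times the cost-to-go under the original condition, and of at most $n/(n+1)$ times the cost-to-go under the aligned one. Both are obtained by convex optimisation, without a bilinear matrix inequality. Examples show that neither fraction can be lowered for any $n$, even by non-quadratic terminal costs.
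\end{abstract}

\section{Introduction}

For a system $x^+=f(x,u)$ with stage cost $l$ and terminal cost $V_f$, much of the stability theory of Model Predictive Control (MPC) can be expressed through the One-Step Value Function (OSVF)
\begin{equation}\label{eq:intro}
m(x)=\min_u\ \{\,l(x,u)+V_f(f(x,u))-V_f(x)\,\}.
\end{equation}
The classical condition is $m\le0$ \cite{mayne}. Its limit is known exactly. A non-negative terminal cost satisfying it must cover the optimal cost-to-go $V_\infty$, so in the linear quadratic case the least terminal weight is the stabilising Riccati solution $P_+$.

Chen and Yan \cite{CY} opened up the complementary design space $m>0$. They require $m$ to be a control Lyapunov function (CLF), add a contractive terminal constraint, and search for the terminal weight through a bilinear matrix inequality (BMI). Their aim is to avoid large terminal costs. In their first order example the terminal cost can be zero or negative, and in their second order example it is less than half of $P_+$. This raises the question of \emph{how small a terminal cost the complementary approach can allow, and what takes the place of $P_+$ as its limit}.

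We answer this question for two conditions. One is the condition of \cite{CY}, under which some input decreases $m$. The other, called \emph{aligned} here, asks that the minimiser in (\ref{eq:intro}) decreases $m$. The aligned condition is the direct counterpart of the classical one: on a control invariant state constraint set, it gives stability for every horizon with no terminal constraint. For positive definite quadratic stage costs, there are two main results.

The first concerns an individual system, assumed to be continuously differentiable near the origin, with a controllable linearisation whose state matrix is invertible. Let $P_c$ be the terminal weight that maximises the determinant of the OSVF of the linearised problem. Then \emph{$x^TP_cx$ is, to second order at the origin, the greatest lower bound of all aligned terminal costs} (Theorem~\ref{t1}). The terminal costs need not be quadratic, differentiable or non-negative.

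The second concerns the worst case over unconstrained stabilisable linear systems of order $n$. The fraction of $V_\infty$ to which a non-negative terminal cost can always be reduced is \emph{exactly $(n-1)/n$ under the condition of \cite{CY}, and exactly $n/(n+1)$ under the aligned condition} (Theorem~\ref{t2}). Thus the BMI is always feasible and a reduction is always available, however badly conditioned the problem is. On the other hand, the large reductions seen in \cite{CY} cannot be guaranteed at high order.

Two ideas lie behind these results. The first is that the optimality condition for maximising the determinant of the OSVF is a Lyapunov inequality for the OSVF itself. The non-convex CLF requirement can therefore be left out of the optimisation and recovered at the optimum. The trace argument from John's ellipsoid theorem \cite{john} then gives the two fractions. The second idea is a comparison principle. An aligned terminal cost cannot be touched from below by a quadratic one whose OSVF \emph{increases} in closed loop, and a continuous family of such quadratics can be pushed up to $P_c$. This follows the pattern of the sliding method for elliptic equations \cite{BN}.

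The closest earlier work on the first idea is the theory of analytic centres of passivity inequalities \cite{GNV,BMNV}, discussed in Remark~\ref{rem:centre}. Within MPC, small terminal costs are known to suffice for long horizons \cite{GPSW,GZ}. The analysis in \cite{KZG} also covers all horizons, provided that the relative violation of the classical condition is below a threshold that shrinks as the cost controllability constant grows. The recent exact conditions in \cite{BMST} concern descent by the full stage cost. They require the optimal value not to increase with the horizon, which is the reverse of the monotonicity implied by $m>0$. To our knowledge, neither a least terminal cost nor a sharp fraction depending only on the order was known for the complementary design space.

Section~\ref{sec2} states the two conditions. Section~\ref{sec3} establishes the lower bound $P_c$. Section~\ref{sec4} states the sharp fractions and computes terminal costs attaining them. The extremal examples are constructed in Section~\ref{sec5}, and conclusions are drawn in Section~\ref{sec6}.

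\emph{Notation.} $|x|$ is the Euclidean norm, and $|x|_P^2\coloneqq x^TPx$ for a symmetric, possibly indefinite, matrix $P$. Matrix inequalities refer to the semidefinite order. The unit vectors are $e_1,\dots,e_n$. A matrix is Schur if all its eigenvalues have modulus less than one.

\section{Augmented stage cost and two stability conditions}\label{sec2}

Consider $x^+=f(x,u)$ with $x\in\mathbb X\subseteq\mathbb R^n$ and $u\in\mathbb U$, under the standing assumptions of \cite{CY}.
\begin{description}
\item[(A1)] $f$ is continuous with $f(0,0)=0$, and $\mathbb X$, $\mathbb U$ are closed neighbourhoods of the origin.
\item[(A2)] $l$ and $V_f$ are continuous and vanish at the origin.
\end{description}
Let $\Omega\subseteq\mathbb X$ be a control invariant neighbourhood of the origin. For $x\in\Omega$, the augmented stage cost and the OSVF are
\begin{align}
\ell(x,u)&\coloneqq l(x,u)+V_f(f(x,u))-V_f(x),\nonumber\\
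m(x)&\coloneqq\min\{\ell(x,u):u\in\mathbb U,\ f(x,u)\in\Omega\}.\label{eq:m}
\end{align}
As in \cite{CY}, the minima in (\ref{eq:m}) and in the MPC problem are taken to be attained. The condition of \cite{CY} and its aligned form read as follows.
\begin{description}
\item[(A3)] For some $0<\alpha_0\le\infty$, the set $D=\{x\in\Omega:m(x)\le\alpha_0\}$ is a neighbourhood of the origin. There are $\mathcal K_\infty$ functions $\beta_1,\beta_2,\beta_3$ such that, for each $x\in D$ and some $u$ admissible in (\ref{eq:m}),
\[
\beta_1(|x|)\le m(x)\le\beta_2(|x|),\qquad m(f(x,u))-m(x)\le-\beta_3(|x|).
\]
\item[(A3$^*$)] Assumption \textbf{(A3)} holds with an input $u=\kappa(x)$ that attains the minimum in (\ref{eq:m}).
\end{description}

The MPC cost with horizon $N$ equals $V_f(x_0)+\sum_{i=0}^{N-1}\ell(x_i,u_i)$, so MPC minimises the sum of the augmented stage costs. The next lemma explains the interest of \Al.

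\begin{lem}\label{lem:stab}
Suppose that \textbf{(A1)}, \textbf{(A2)} and \Al{} hold with $\Omega=\mathbb X$. For every $N\ge1$, MPC subject only to the constraints $\mathbb X$ and $\mathbb U$ makes the origin asymptotically stable. For $N=1$, the minimiser applied is $\kappa$.
\end{lem}

\textit{Proof.} Let $V(x_0)$ be the minimum of $\sum_{i<N}\ell(x_i,u_i)$. Since $m\ge0$ on $\Omega$, we have $V\ge m$. Iterating $\kappa$ gives $V\le Nm$ on $D$.

Take an optimal sequence from $x_0\in D$, and let $j\le N-1$ be the last index with $m(x_j)\le m(x_0)$. Comparison with $\kappa$ shows that the stages $j,\dots,N-1$ cost at most $(N-j)m(x_j)$ in total. Stage $j$ costs at least $m(x_j)$, and each later stage would cost strictly more. Hence $j=N-1$.

We may take the last input to be $\kappa(x_{N-1})$. Shifting the sequence and appending $\kappa(x_N)$ gives
\[
V(x_1)-V(x_0)\le m(x_N)-m(x_0)\le m(x_{N-1})-\beta_3(|x_{N-1}|)-m(x_0).
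\]
Put $s=m(x_0)/2$. The right side is at most $-s$ if $m(x_{N-1})\le s$, and at most $-\beta_3(\beta_2^{-1}(s))$ otherwise. So $V$ is a Lyapunov function on the invariant neighbourhood $\{V\le\alpha_0\}\subseteq D$. \QED

\begin{rem}
Lemma~\ref{lem:stab} serves as motivation. For exponential decay it is essentially the case of unit overshoot in \cite{GPSW}. Alignment also appears implicitly in the proof of \cite[Lemma 1]{CY}, where the value function is bounded by iterating the one-step minimiser. Remark~\ref{rem:A3} shows that Lemma~\ref{lem:stab} fails under \textbf{(A3)} alone.
\end{rem}

By a \emph{linear quadratic (LQ) problem} we mean $f(x,u)=Ax+Bu$ with $(A,B)$ stabilisable, $l(x,u)=|x|_Q^2+|u|_R^2$ with $Q,R>0$, no constraints, and $\Omega=\mathbb R^n$. Then $V_\infty(x)=|x|^2_{P_+}$. For $V_f(x)=|x|_P^2$ we write $\ell_P$ for the augmented stage cost. It is the quadratic form in $(x,u)$ with matrix
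\[
M(P)=\begin{bmatrix}A^TPA+Q-P&A^TPB\\B^TPA&R_P\end{bmatrix},\qquad R_P\coloneqq R+B^TPB.
\]
If $R_P>0$, put $K_P\coloneqq-R_P^{-1}B^TPA$ and $A_P\coloneqq A+BK_P$. Completing the square gives
\begin{align}
\ell_P(x,u)&=|x|^2_{M_P}+|u-K_Px|^2_{R_P},\label{eq:square}\\
M_P&\coloneqq Q+K_P^TRK_P+A_P^TPA_P-P,\label{eq:MP}
\end{align}
so $m(x)=|x|^2_{M_P}$, where $M_P$ is the Riccati residual. The definition of $K_P$ also gives
\begin{equation}\label{eq:det}
RK_P+B^TPA_P=0,\qquad (I+BR^{-1}B^TP)A_P=A,\qquad \det A_P=\frac{\det A\,\det R}{\det R_P}.
\end{equation}

The complementary design space is the open convex set $\mathcal P\coloneqq\{P:M(P)>0\}$, which contains $P=0$. Write $\overline{\mathcal P}\coloneqq\{P:M(P)\ge0\}$. Along the infinite horizon optimal trajectory from $x_0$,
\begin{equation}\label{eq:gap}
\sum_{i\ge0}\ell_P(x_i,u_i)=V_\infty(x_0)-|x_0|^2_P.
\end{equation}
In particular $P\le P_+$ on $\overline{\mathcal P}$. For $P\in\mathcal P$, define
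\[
\psi(P)\coloneqq\log\det M_P,\qquad Z_P\coloneqq M_P^{-1}-A_PM_P^{-1}A_P^T .
\]

\begin{lem}\label{lem:grad}
The gradient of $\psi$ at $P\in\mathcal P$ is $-Z_P$. Moreover, $Z_P$ and $M_P-A_P^TM_PA_P$ have the same inertia. In particular, $|x|_P^2$ satisfies \Al{} if and only if $Z_P>0$.
\end{lem}

\textit{Proof.} The right side of (\ref{eq:MP}) is stationary with respect to the gain at $K_P$. Hence the derivative of $M_P$ in the direction $H$ is $A_P^THA_P-H$, and that of $\psi$ is $-\tr(Z_PH)$. With $T=M_P^{1/2}A_PM_P^{-1/2}$, the two matrices in the statement are congruent to $I-TT^T$ and $I-T^TT$, which have the same eigenvalues. \QED

\section{The least aligned terminal cost}\label{sec3}

\subsection{The central terminal weight}

Throughout this section the following is assumed.
\begin{description}
\item[(A4)] $f$ is continuously differentiable near $(0,0)$. Its linearisation $(A,B)$ is controllable, $A$ is invertible, and $l(x,u)=|x|^2_Q+|u|^2_R$ with $Q,R>0$.
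\end{description}
The matrices of Section~\ref{sec2} now refer to the linearised LQ problem. For symmetric $Z$, let
\begin{equation}\label{eq:PZ}
P(Z)\coloneqq\arg\max_{P\in\mathcal P}\ \{\psi(P)+\tr(ZP)\},\qquad P_c\coloneqq P(0).
\end{equation}
Lemma~\ref{lem:param} below shows that this is well defined. We state the first main result now and prove it in the next two subsections.

\begin{thm}\label{t1}
Suppose that \textbf{(A1)}, \textbf{(A2)} and \textbf{(A4)} hold.
\begin{itemize}
\item[(a)] If $V_f$ satisfies \Al{}, for any choice of $\Omega$ and $\alpha_0$, then
\[
\liminf_{x\to0}\frac{V_f(x)-|x|^2_{P_c}}{|x|^2}\ge0 .
\]
\item[(b)] For every $Z>0$, the terminal cost $|x|^2_{P(Z)}$ satisfies \Al{} with a suitable ellipsoid $\Omega$, and $P(Z)\to P_c$ as $Z\to0$. For the linearised problem, the weights satisfying \Al{} are exactly the $P(Z)$ with $Z>0$.
\item[(c)] If $P\le P_c$ and $R_P>0$, then MPC with terminal weight $P$ and $N=1$ does not asymptotically stabilise the linearised problem.
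\end{itemize}
\end{thm}

Parts (a) and (b) say that $P_c$ is to the aligned condition what $P_+$ is to the classical one, except that the bound is approached by aligned weights and not attained. By part (c), no stability condition valid for all horizons can admit a weight $P\le P_c$ with $R_P>0$ in the LQ problem.

\begin{rem}\label{rem:centre}
Maximisers of $\det M(P)$ are known as analytic centres \cite{GNV,BMNV}. In continuous time, the closed loop at the centre has its spectrum on the imaginary axis. In discrete time, the centre of \cite{BMNV} satisfies $Z_P=BR_P^{-1}B^T$ and has a stable closed loop. It differs from $P_c$, which maximises $\det M_P=\det M(P)/\det R_P$. The gradient calculation in Lemma~\ref{lem:grad} parallels the one in those papers. The new point is the order property in part (a).
\end{rem}

\subsection{Parametrisation of the design space}

The next lemma collects standard facts in the spirit of \cite{willems}.

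\begin{lem}\label{lem:minus}
On $\overline{\mathcal P}$, the matrix $R_P$ is positive definite and $A_P$ is invertible. There is $P_-\in\overline{\mathcal P}$ such that $M_{P_-}=0$ and $A_-\coloneqq A_{P_-}$ has a Schur inverse. Every $P\in\overline{\mathcal P}$ satisfies $P_-\le P\le P_+$.
\end{lem}

\textit{Proof.} If $M(P)\ge0$ and $R_Pv=0$, then $A^TPBv=0$. Hence $PBv=0$, so $Rv=0$ and $v=0$. Thus $R_P>0$, and $A_P$ is invertible by (\ref{eq:det}).

The time-reversed system $x=A^{-1}(x^+-Bu)$ is controllable, and $l(x,u)$ is positive definite in $(x^+,u)$. Let $-P_-$ be the matrix of its infinite horizon optimal cost. Its Bellman equation says that $\ell_{P_-}\ge0$, with equality on an $n$-dimensional subspace on which $x=Fx^+$ for a Schur matrix $F$. By (\ref{eq:square}), $M_{P_-}=0$ and $FA_-=I$.

For $P\in\overline{\mathcal P}$ and $H=P-P_-$, the inequality $\ell_P(x,K_{P_-}x)\ge0$ reads $A_-^THA_-\ge H$. Therefore $H\ge(F^k)^THF^k\to0$. The upper bound follows from (\ref{eq:gap}). \QED

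\begin{lem}\label{lem:param}
The maximiser in (\ref{eq:PZ}) exists, is unique, and is the only $P\in\mathcal P$ with $Z_P=Z$. It depends continuously on $Z$, and $P(-tI)\to P_-$ as $t\to\infty$.
\end{lem}

\textit{Proof.} By Lemma~\ref{lem:minus}, $\overline{\mathcal P}$ is compact and $e^{\tr(ZP)}\det M_P$ is continuous on it. This function is positive exactly on $\mathcal P$, so a maximiser exists.

Let $P$ be the midpoint of $P_0,P_1\in\mathcal P$. Evaluating $\ell_P=(\ell_{P_0}+\ell_{P_1})/2$ at $u=K_Px$ gives
\[
M_P=\tfrac12\sum_{i=0,1}\Big(M_{P_i}+(K_P-K_{P_i})^TR_{P_i}(K_P-K_{P_i})\Big).
\]
Thus $\psi(P)\ge(\psi(P_0)+\psi(P_1))/2$, with equality only if $M_{P_0}=M_{P_1}$ and $K_{P_0}=K_{P_1}=K_P$. In that case (\ref{eq:MP}) and (\ref{eq:det}) show that $H=P_1-P_0$ satisfies $A_P^THA_P=H$ and $B^THA_P=0$. Since $A_P$ is invertible, $HB=0$ and $HA_P^kB=(A_P^T)^{-k}HB=0$ for all $k$. Controllability gives $H=0$.

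So $\psi$ is strictly concave. The maximiser is therefore unique, and by Lemma~\ref{lem:grad} it is characterised by $Z_P=Z$. Continuity follows from uniqueness and compactness.

Finally, $sP_-\in\mathcal P$ for $0<s<1$, and optimality gives
\[
\tr P(-tI)\le s\tr P_-+\big(\psi(P_c)-\psi(sP_-)\big)/t .
\]
Let $t\to\infty$ and then $s\to1$. Since $P(-tI)\ge P_-$, the limit is $P_-$. \QED

\medskip
\textit{Proof of parts (b) and (c) of Theorem~\ref{t1}.} In the linearised problem, a weight satisfying \Al{} lies in $\overline{\mathcal P}$ and has $M_P>0$, so it lies in $\mathcal P$. Lemmas~\ref{lem:grad} and \ref{lem:param} then give the characterisation and the limit in (b).

For the nonlinear system, let $P=P(Z)$ with $Z>0$, and take $\Omega=\{x:|x|^2_{M_P}\le r^2\}$. Since $A_P^TM_PA_P<M_P$, for small $r$ this set lies in $\mathbb X$ and is invariant under the admissible input $K_Px$. The minimum in (\ref{eq:m}) is attained, because $R>0$ and $V_f$ is bounded on $\Omega$. Comparison with $K_Px$ shows that every minimiser is $O(r)$. For such inputs $\ell=(1+o(1))\ell_P$ uniformly as $r\to0$, since $\ell_P$ is positive definite. By (\ref{eq:square}),
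\[
m(x)=(1+o(1))|x|^2_{M_P},\qquad |\kappa(x)-K_Px|\le o(1)|x|
\]
uniformly on $\Omega$. Hence \Al{} holds with $D=\Omega$ for small $r$.

For (c), $Z_{P_c}=0$ implies $|\det A_{P_c}|=1$. If $P\le P_c$ and $R_P>0$, then $\det R_P\le\det R_{P_c}$, and (\ref{eq:det}) gives $|\det A_P|\ge1$. \QED

\begin{rem}\label{rem:A3}
In the linearised problem, the greatest lower bound of the weights satisfying \textbf{(A3)} is $P_-$. Indeed, let $H$ solve $A_-^THA_--H=P_+$ and put $P=P_-+\varepsilon H$. Then $M_P=\varepsilon P_++O(\varepsilon^2)$, which defines a CLF for small $\varepsilon>0$. However, $P_-$ is a fixed point of the Riccati recursion. So for each fixed $N$, the closed-loop matrix of MPC without terminal constraint tends to the unstable matrix $A_-$ as $\varepsilon\to0$.
\end{rem}

\subsection{The lower bound}

Fix a terminal cost satisfying \Al. For symmetric $P$, put
\[
g_P(x)\coloneqq V_f(x)-|x|^2_P,\qquad \mu(P)\coloneqq\liminf_{x\to0}g_P(x)/|x|^2 .
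\]
We have to show that $\mu(P_c)\ge0$. Differentiability of $f$ gives, as $(x,u)\to0$,
\begin{equation}\label{eq:key}
\ell(x,u)+g_P(x)=\ell_P(x,u)+g_P(f(x,u))+o(|x|^2+|u|^2).
\end{equation}

Three observations will be used. First, all sufficiently small pairs $(x,u)$ are admissible in (\ref{eq:m}). Secondly, the origin is asymptotically stable for $x^+=f(x,\kappa(x))$. Since $l(x,\kappa(x))=m(x)+V_f(x)-V_f(x^+)$ and $R>0$, it follows that $\kappa(x)\to0$ as $x\to0$, so (\ref{eq:key}) applies with $u=\kappa(x)$. Thirdly, for $P\in\overline{\mathcal P}$ the map $\phi_P(y)\coloneqq f(y,K_Py)$ is a local diffeomorphism at the origin, with derivative $A_P$. Taking $u=K_Py$ in (\ref{eq:key}) gives
\begin{equation}\label{eq:back}
m(y)+g_P(y)\le|y|^2_{M_P}+g_P(\phi_P(y))+o(|y|^2).
\end{equation}

Lemma~\ref{lem:start} provides a starting point strictly below $V_f$, and Lemma~\ref{lem:touch} excludes contact on the way to $P_c$.

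\begin{lem}\label{lem:start}
$\mu(P_-)>0$.
\end{lem}

\textit{Proof.} Write $g=g_{P_-}$ and $\phi=\phi_{P_-}$. Since $A_-^{-1}$ is Schur, $|\phi^{-k}(x)|\le C\sigma^k|x|$ for small $x$, with constants $C$ and $\sigma<1$. Sum (\ref{eq:back}) along this backward orbit. As $M_{P_-}=0$, $m\ge0$, and $g$ is continuous with $g(0)=0$, we obtain
\begin{equation}\label{eq:weak}
g(x)\ge-o(|x|^2).
\end{equation}

Choose $\lambda\in(1,2)$ such that $\sqrt\lambda A_-^{-1}$ is Schur, and let $Y_0>0$ solve $A_-^TY_0A_--\lambda Y_0=I$. For $Y=\varepsilon Y_0$ with $\varepsilon>0$ small, the form
\[
\Phi(x,u)\coloneqq\ell_{P_-}(x,u)+|Ax+Bu|_Y^2-\lambda|x|_Y^2
\]
is positive definite. Indeed, with $v=u-K_{P_-}x$ it is at least $|v|^2_{R_{P_-}}+\varepsilon|x|^2-O(\varepsilon)|x||v|$.

Put $c=1/(\lambda-1)>1$, so that $1+c=\lambda c$, and define
\[
h(x)\coloneqq|x|^2_Y-g(x)-c\,m(x).
\]
Let $u=\kappa(x)$ and $x^+=f(x,u)$. From (\ref{eq:key}), $\ell(x,u)=m(x)$ and $m(x^+)\le m(x)$, we get
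\[
h(x^+)-\lambda h(x)\ge\Phi(x,u)+(\lambda-1)g(x)-o(|x|^2+|u|^2).
\]
By (\ref{eq:weak}), the right side is non-negative for small $x$. A trajectory under $\kappa$ starting near the origin stays near it, and $h$ tends to zero along it. As $\lambda>1$, this forces $h\le0$ near the origin.

Combining $h\le0$ with (\ref{eq:weak}) and (\ref{eq:back}) yields
\[
|y|^2_Y\le c\,\big(m(y)+g(y)\big)-(c-1)g(y)\le c\,g(\phi(y))+o(|y|^2).
\]
Since $Y>0$ and $\phi$ is a local diffeomorphism, $\mu(P_-)>0$. \QED

\begin{lem}\label{lem:touch}
If $P\in\mathcal P$ and $Z_P<0$, then $\mu(P)\ne0$.
\end{lem}

\textit{Proof.} Suppose that $\mu(P)=0$ and write $g=g_P$. Then $g(x)\ge-o(|x|^2)$, and $g(x_j)=o(|x_j|^2)$ along some sequence $0\ne x_j\to0$. Step backwards to $y_j=\phi_P^{-1}(x_j)$. By (\ref{eq:back}),
\begin{equation}\label{eq:upper}
m(y_j)+g(y_j)\le|y_j|^2_{M_P}+o(|y_j|^2).
\end{equation}

Now step forwards with $\kappa$. Put $z_j=f(y_j,\kappa(y_j))$ and $v_j=\kappa(y_j)-K_Py_j$. By (\ref{eq:key}) and (\ref{eq:square}),
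\[
m(y_j)+g(y_j)=|y_j|^2_{M_P}+|v_j|^2_{R_P}+g(z_j)+o(|y_j|^2+|v_j|^2).
\]
Here $g(z_j)\ge-o(|y_j|^2+|v_j|^2)$ and $R_P>0$. Comparison with (\ref{eq:upper}) therefore gives
\[
v_j=o(|y_j|),\qquad z_j=A_Py_j+o(|y_j|),\qquad g(z_j)=o(|y_j|^2).
\]

Apply (\ref{eq:key}) once more, at $(z_j,\kappa(z_j))$. Since $\ell_P$ is positive definite and $g(x)\ge-o(|x|^2)$,
\[
m(z_j)+g(z_j)\ge(1-o(1))\,\ell_P(z_j,\kappa(z_j))\ge(1-o(1))\,|z_j|^2_{M_P}.
\]
Subtracting (\ref{eq:upper}) and using $g(y_j)\ge-o(|y_j|^2)$, we obtain
\[
m(z_j)-m(y_j)\ge|A_Py_j|^2_{M_P}-|y_j|^2_{M_P}-o(|y_j|^2).
\]
By Lemma~\ref{lem:grad}, $A_P^TM_PA_P>M_P$. So the right side is positive for large $j$, which contradicts \Al. \QED

\medskip
\textit{Proof of part (a) of Theorem~\ref{t1}.} If $\mu(P_-)=\infty$, then $\mu(P_c)=\infty$. Otherwise $\mu$ is finite everywhere and $|\mu(P)-\mu(P')|\le\|P-P'\|$. By Lemma~\ref{lem:param}, the function $t\mapsto\mu(P(-tI))$ is then continuous on $[0,\infty)$. It is positive for large $t$ by Lemmas~\ref{lem:param} and \ref{lem:start}, and it has no zero with $t>0$ by Lemma~\ref{lem:touch}. Hence it is non-negative at $t=0$. \QED

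\section{Terminal cost calculation and sharp fractions}\label{sec4}

This section compares the terminal cost with the cost-to-go over all LQ problems of a given order. Controllability and invertibility of $A$ are no longer assumed.

\begin{thm}\label{t2}
Let $n\ge1$.
\begin{itemize}
\item[(a)] Every LQ problem of order $n$ has terminal weights $P$ and $P'$, satisfying \textbf{(A3)} and \Al{} respectively, such that
\[
0\le P\le\frac{n-1}{n}\,P_+,\qquad 0\le P'\le\frac{n}{n+1}\,P_+ .
\]
\item[(b)] If $\theta<(n-1)/n$, there is an LQ problem of order $n$, with $B=0$, in which no terminal cost with $0\le V_f\le\theta V_\infty$ satisfies \textbf{(A3)}. There is also a controllable single-input problem of order $n+1$ in which no quadratic terminal cost with these bounds does.
\item[(c)] If $\theta<n/(n+1)$, there is a controllable single-input LQ problem of order $n$ in which no terminal cost $V_f\le\theta V_\infty$, of any sign, satisfies \Al.
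\end{itemize}
\end{thm}

Parts (b) and (c) are proved in Section~\ref{sec5}. The weights in part (a) are computed as follows. Choose $\tau\in(0,1]$ with $Q\ge\tau P_+$, put $\delta=\tau/(n+2)$ and $\varepsilon=\delta/\tr P_+$, and solve
\begin{equation}\label{eq:maxdet}
\max_{P,X}\ \log\det X+\varepsilon\tr P\qquad\text{s.t.}\quad M(P)\ge\begin{bmatrix}X&0\\0&0\end{bmatrix},\quad X>0,\quad P\in\mathcal C .
\end{equation}
The cone is $\mathcal C=\{P\ge0\}$ for \Al{}, and $\mathcal C=\{P\ge0:PB=0\}$ for \textbf{(A3)}. This is a convex determinant maximisation problem \cite{VBW}. It contains no feedback gain and no Lyapunov inequality for $m$.

\medskip
\textit{Proof of part (a) of Theorem~\ref{t2}.} On $\mathcal C$ we have $R_P\ge R$, so the best $X$ is $M_P$. Thus (\ref{eq:maxdet}) maximises $\psi(P)+\varepsilon\tr P$ over $\mathcal P\cap\mathcal C$. A maximiser $P$ exists, because $\overline{\mathcal P}\cap\mathcal C$ is compact and $\det M_P$ is continuous on it, positive at $P=0$, and zero outside $\mathcal P$.

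Write $W=M_P^{-1}$ and $K=K_P$. Using the infinite horizon optimal input in (\ref{eq:m}), together with $0\le P\le P_+$, gives $M_P\le P_+$. Hence every eigenvalue of $WQ$ is at least $\tau$.

Each $H\in\mathcal C$ is a feasible direction at $P$, and so is $-P$. Lemma~\ref{lem:grad} gives
\begin{equation}\label{eq:kkt}
\tr(Z_PH)\ge\varepsilon\tr H\quad\text{for all }H\in\mathcal C,\qquad \tr(Z_PP)=\varepsilon\tr P\le\delta .
\end{equation}
Multiplying (\ref{eq:MP}) by $W$ and taking traces, we find
\begin{equation}\label{eq:trace}
\tr(WQ)+\tr(WK^TRK)=n+\tr(Z_PP)\le n+\delta .
\end{equation}

\emph{The case $\mathcal C=\{P\ge0\}$.} Here (\ref{eq:kkt}) gives $Z_P\ge\varepsilon I$, so \Al{} holds. Let $q$ and $k$ be the two traces on the left of (\ref{eq:trace}). Then $Q\le qM_P$ and $K^TRK\le kM_P$. With $s=|x|_{M_P}$ and $t=|u-Kx|_R$, the triangle inequality yields
\[
l(x,u)\le qs^2+(\sqrt k\,s+t)^2 .
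\]
This form in $(s,t)$ has trace $q+k+1\le n+1+\delta\le n+2$ and determinant $q\ge\tau$. Its smaller eigenvalue is therefore at least $\tau/(n+2)=\delta$, and its larger one is at most $n+1$. By (\ref{eq:square}) and $R_P\ge R$, it follows that $l\le(n+1)\ell_P$. Then (\ref{eq:gap}) gives $P_+-P\ge P_+/(n+1)$.

\emph{The case $\mathcal C=\{P\ge0:PB=0\}$.} For $n=1$ no optimisation is needed, as $P=0$ satisfies \textbf{(A3)} by stabilisability. Let $n\ge2$. Now $K=0$, $A_P=A$ and $R_P=R$. Taking $H=\xi\xi^T$ in (\ref{eq:kkt}) gives $|A^T\xi|_W<|\xi|_W$ whenever $\xi\ne0$ and $B^T\xi=0$.

Let $K_1$ be a gain such that $u=K_1x$ minimises $|Ax+Bu|_{M_P}$, and put $z=(A+BK_1)x$. Then $\xi=M_Pz$ satisfies $B^T\xi=0$. If $z\neq0$,
\[
|z|^2_{M_P}=\xi^TAx\le|A^T\xi|_W\,|x|_{M_P}<|z|_{M_P}\,|x|_{M_P}.
\]
So $m(z)<m(x)$ for all $x\ne0$, and \textbf{(A3)} holds. By (\ref{eq:trace}), the largest eigenvalue of $WQ$ is at most $n+\delta-(n-1)\tau\le n$. Hence $Q\le nM_P$ and $l\le n\ell_P$, and (\ref{eq:gap}) gives $P_+-P\ge P_+/n$. \QED

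\begin{rem}
The BMI in \cite[Theorem 2]{CY} states that $M(P)>0$ and that $\ell_P((A+BK_1)x,K_2x)<m(x)$ for $x\ne0$. Both weights above satisfy it with $K_2=K_P(A+BK_1)$, where $K_1=K_P$ in the aligned case. The BMI is thus feasible for every LQ problem, and a solution can be found without a non-convex solver.
\end{rem}

\section{Illustrative and extremal examples}\label{sec5}

\subsection{The scalar case}

Take $x^+=ax+bu$ with $ab\ne0$, stage weights $q,r>0$ and terminal weight $p$. With $z=r+b^2p>0$,
\[
M_p=q-\frac1{b^2}\Big(z+\frac{a^2r^2}{z}-(1+a^2)r\Big),\qquad A_p=\frac{ar}{z}.
\]
The maximum of $M_p$ is at $z=|a|r$, so $p_c=(|a|-1)r/b^2$. This is the turning point of the Riccati curve $M_p=0$ drawn in \cite[Fig.~1]{CY}. Condition \textbf{(A3)} holds on $(p_-,p_+)$, and \Al{} holds on $(p_c,p_+)$. A negative aligned weight therefore exists exactly when $|a|<1$. For $|a|>1$, Theorem~\ref{t1} shows that every aligned terminal cost is positive at small $x\neq0$, whatever its form.

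\subsection{A delay line}\label{sec:delay}

Let $S$ be the shift, with $Se_k=e_{k+1}$ for $k<n$ and $Se_n=0$, and let $Q=e_ne_n^T+\eta I$ with $\eta>0$. Almost all the cost is paid at the end of the line, whereas a CLF must be smallest there.

\medskip
\textit{Proof of part (b) of Theorem~\ref{t2}.} Take $A=S$, $B=0$ and $R=1$. Then $m(x)=|x|^2_Q+V_f(Sx)-V_f(x)$. For small $r>0$, \textbf{(A3)} makes $m(re_k)$ decreasing in $k$, so
\[
n\,m(re_n)\le\sum_{k=1}^nm(re_k)=V_\infty(re_1)-V_f(re_1).
\]
Here $m(re_n)=V_\infty(re_n)-V_f(re_n)$, $V_\infty(re_1)=(1+n\eta)r^2$ and $V_\infty(re_n)\ge r^2$. If $V_f\ge-\nu V_\infty$ with $\nu\ge0$, it follows that
\begin{equation}\label{eq:delay}
\frac{V_f(re_n)}{V_\infty(re_n)}\ge1-\frac{(1+\nu)(1+n\eta)}{n}.
\end{equation}
Taking $\nu=0$ and $\eta$ small proves the first statement.

For the second, consider the controllable problem of order $n+1$ given by
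\[
y^+=Sy+\eta e_1z,\qquad z^+=u,\qquad l=|y|^2_Q+z^2+u^2 .
\]
Suppose that, along a sequence $\eta\to0$, some weight $0\le P\le\theta P_+$ satisfies \textbf{(A3)}. The input $u=0$ shows that $P_+\le(1+o(1))I$. Therefore
\begin{equation}\label{eq:sandwich}
y_n^2+z^2-(\theta+o(1))(|y|^2+z^2)\le m(y,z)\le(1+o(1))(|y|^2+z^2).
\end{equation}
The quadratic form $\bar m(y)\coloneqq\min_zm(y,z)$ is uniformly bounded. Since $\theta<1$, (\ref{eq:sandwich}) shows that the minimising $z$ is $O(|y|)$. The CLF property at this $(y,z)$ gives $\bar m(Sy+\eta e_1z)\le\bar m(y)$, and hence $\bar m(e_{k+1})\le\bar m(e_k)+o(1)$.

Taking $z=u=0$ and telescoping gives $\sum_k\bar m(e_k)\le1+n\eta$. So $\bar m(e_n)\le1/n+o(1)$. But (\ref{eq:sandwich}) gives $\bar m(e_n)\ge1-\theta-o(1)$, which contradicts $\theta<(n-1)/n$. \QED

\begin{rem}
Inequality (\ref{eq:delay}) also limits the use of negative terminal costs. For the delay line with $\eta\to0$, a terminal cost satisfying \textbf{(A3)} and $-\nu V_\infty\le V_f\le0$ needs $\nu\ge n-1-o(1)$. For large $n$ it is thus much larger in magnitude than the classical choice.
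\end{rem}

\subsection{A cascade of unstable first order systems}

\textit{Proof of part (c) of Theorem~\ref{t2}.} For $0<\rho<1$, define a plant through internal signals $w=(w_0,\dots,w_n)$ by
\[
x_j=w_j+\rho w_{j-1},\qquad x_j^+=w_{j-1}+\rho w_j\quad(j=1,\dots,n),\qquad u=w_n .
\]
The map $w\mapsto(x,u)$ has determinant $\pm\rho^n$, and is inverted by $w_{j-1}=(x_j-w_j)/\rho$. We get $x_j^+=x_j/\rho-(1/\rho-\rho)w_j$. So $A$ is upper triangular, with diagonal entries $1/\rho$ and non-zero superdiagonal entries. Its only left eigenvector is $e_n^T$, up to scaling, and $e_n^TB\ne0$. Hence $(A,B)$ is controllable, and \textbf{(A4)} holds with $l=(1-\rho)|x|^2+u^2$.

We determine $P_c$ as $\rho\to1$. Put $a=(w_0,\dots,w_{n-1})$, $b=(w_1,\dots,w_n)$ and $X=(1-\rho^2)P$. Since $x=b+\rho a$ and $x^+=a+\rho b$,
\begin{equation}\label{eq:G}
\ell_P=w^TGw\coloneqq w_n^2+(1-\rho)|b+\rho a|^2+|a|^2_X-|b|^2_X .
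\end{equation}
Let $d_\rho=(1,-\rho,\dots,(-\rho)^n)$. The terms in $X$ cancel in the trace of $G$. They also cancel at $w=d_1$, where $b=-a$. Thus, for every $P$,
\[
\tr G=1+n(1-\rho)(1+\rho^2),\qquad d_1^TGd_1=1+n(1-\rho)^3 .
\]
For $P\in\mathcal P$ we have $G>0$ and $\|G\|\le\tr G$. Hence $d_\rho^TGd_\rho\to1$ uniformly on $\mathcal P$.

The signal $w=d_\rho$ corresponds to $x=0$ and $u=(-\rho)^n$, so $d_\rho^TGd_\rho=\rho^{2n}R_P$. Also $\det G=\rho^{2n}R_P\det M_P$. Consequently
\[
\det M_P=\frac{\det G}{d_\rho^TGd_\rho}=(1+o(1))\det G\qquad\text{uniformly on }\mathcal P .
\]

For $X=\diag(1,2,\dots,n)/(n+1)$ we have $w_n^2+|a|_X^2-|b|_X^2=|w|^2/(n+1)$, so $G\ge I/(n+1)$. The matrix $G$ belonging to the maximiser $P_c$ therefore satisfies
\[
\det G\ge(1-o(1))(n+1)^{-(n+1)},\qquad\tr G\to1 .
\]
By the equality case of the arithmetic--geometric mean inequality, its only limit point is $I/(n+1)$. The coefficient of $w_n^2$ in (\ref{eq:G}) is $2-\rho-X_{nn}$. Hence
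\[
(1-\rho^2)\,|e_n|^2_{P_c}\to\frac{n}{n+1}.
\]

On the other hand, $w=(0,\dots,0,1)$ corresponds to $x=e_n$, $u=1$ and $x^+=\rho e_n$. So the feedback $u=x_n$ shows that $(1-\rho^2)V_\infty(e_n)\le2-\rho$. For $\rho$ close to one it follows that $|e_n|^2_{P_c}>\theta V_\infty(e_n)$. Theorem~\ref{t1}(a), applied along $x=re_n$ with $r\to0$, now excludes every aligned terminal cost with $V_f\le\theta V_\infty$. \QED

\subsection{A non-smooth planar system}

For general nonlinear systems, no fraction below one can be guaranteed from the order alone. Let $k\ge2$ and $L\geq1$. In polar coordinates, consider the unactuated planar system
\[
r^+=\gamma(\vartheta)\,r,\qquad\vartheta^+=\vartheta+\pi/k,\qquad l=|x|^2+u^2 .
\]
Here $\gamma\ge0$ is Lipschitz and $2\pi$-periodic, vanishes on $[\pi,2\pi]$, equals $1$ at $j\pi/k$ for $1\le j\le k-2$, and equals $L$ at $(k-1)\pi/k$. Every trajectory reaches the origin within $2k$ steps, so $V_\infty$ is continuous and satisfies the classical condition.

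From $(r,\pi/k)$, the non-zero stage costs are $k-1$ copies of $r^2$ followed by $L^2r^2$. Let $\bar x$ be the last non-zero state. If $V_f\ge0$ satisfies \textbf{(A3)} and $r$ is small, the telescoping argument of Section~\ref{sec:delay} gives $k\,m(\bar x)\le(k-1+L^2)r^2$. Since $V_\infty(\bar x)=L^2r^2$,
\[
V_f(\bar x)=V_\infty(\bar x)-m(\bar x)\ge\Big(1-\frac1k-\frac1{L^2}\Big)V_\infty(\bar x).
\]
The factor tends to one as $k,L\to\infty$.

\section{Conclusion}\label{sec6}

The complementary approach allows the terminal cost to fall below the cost-to-go, and this paper has measured by how much. Under \textbf{(A4)}, the aligned condition moves the lower limit from the Riccati solution to the weight that maximises the determinant of the OSVF. Over LQ problems of order $n$, the saving that can be guaranteed for a non-negative terminal cost is exactly $1/n$ of the cost-to-go under the condition of Chen and Yan. Under the aligned condition it is exactly $1/(n+1)$. In the worst case, therefore, giving up the contractive terminal constraint costs no more than adding one state, and both designs are convex problems.

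Apart from Theorem~\ref{t1}(c), the lower bounds concern these two stability conditions and not closed-loop stability itself. Whether another condition valid for all horizons can guarantee a saving independent of the order is left open. So is the exact fraction for \textbf{(A3)} with non-negative quadratic terminal costs on controllable single-input plants of order $n\ge2$, which Theorem~\ref{t2} places between $(n-2)/(n-1)$ and $(n-1)/n$.

\end{document}
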